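# Decentralized Personalized Federated Learning with Finite Sums: The Trade-off Between Communication and Computation on Every Weighted Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study personalized federated learning with a graph Laplacian penalty of weight $\lambda$. Each device holds a $\mu$-strongly convex average of $M$ convex $L$-smooth losses, and $\kappa=L/\mu$. Sadiev et al. bounded the communication and computation costs of this problem. We determine, up to logarithmic factors, how far their computation bounds can be improved and what the improvement costs in communication. On every connected graph with positive edge weights, and for every budget of $R$ rounds that is at least their communication bound, the optimal number of parallel local steps in high dimension is

$$\widetilde\Theta\Big(M+\sqrt\kappa+\sqrt{M\kappa/n_\lambda}+\min\{\sqrt{M\kappa},\ \kappa/R\}\Big).$$

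Here $n_\lambda$ is an explicit effective number of collaborating devices. The lower bound covers all randomized first-order protocols with a fixed synchronous schedule, with arbitrary messages and no span assumption. The algorithm sends one vector per device per round. In general, no method minimizes both costs at once.

**Keywords:** Federated Learning, Decentralized Optimization, Lower and Upper Bounds, Variance Reduction

## 1 Introduction

In personalized federated learning, each of $n\ge2$ devices trains its own model, and a penalty keeps the models close. Without a central server, it is natural to penalize only disagreement between neighbours. Sadiev et al. [1] study the resulting problem

$$\min_{x\in\mathbb R^{nd}}F(x)=\sum_{i=1}^nf_i(x_i)+\frac\lambda2\langle x,Wx\rangle,\qquad f_i=\frac1M\sum_{m=1}^Mf_{im},\tag{1}$$

where $W$ is the gossip matrix of the network. There are two costs: communication rounds, and local steps in which every device evaluates the gradient of one summand.

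Two stochastic methods are given in [1]. The first uses $\widetilde O(\sqrt{\lambda\lambda_{\max}(W)/\mu})$ rounds, but makes a full pass over the data in each. The second attains either this number of rounds or, for small $\lambda$, $\widetilde O(M+\sqrt{M\kappa})$ local steps, depending on its tuning. The same dichotomy appears in the centralized work of Hanzely et al. [2].

The extremes of $\lambda$ suggest that $M+\sqrt{M\kappa}$ is not always the right target.

- If $\lambda=0$, the devices solve unrelated problems, and this bound is optimal [5].
- As $\lambda\to\infty$, they share one model. With free communication, mini-batch acceleration [6] needs only $\widetilde O(M+\sqrt\kappa+\sqrt{M\kappa/n})$ local steps.

We show that the available speedup between these extremes is governed by

$$n_\lambda=\Big(\max_i\big[(I+\tfrac\lambda\mu W)^{-1}\big]_{ii}\Big)^{-1}\in[1,n].\tag{2}$$

We also determine how much of this speedup a given number of rounds can buy. The trace of such a resolvent measures the statistical benefit of graph regularization in [7].

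### 1.1 Preliminaries

**Assumption 1.** Each $f_{im}$ is convex and $L$-smooth, each $f_i$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.

The finite-sum theorems of [1] are stated under average smoothness, but their variance estimate uses convex smooth summands. Under average smoothness alone, span methods on one machine already need $\Omega(M^{3/4}\sqrt\kappa)$ gradients [10].

A random point $\hat x$ is an *$\varepsilon$-solution* if $\mathbb EF(\hat x)-F^*\le\varepsilon(F(0)-F^*)$. The *gap* of a point is its objective value minus the minimum.

Matrices of size $n\times n$ act on $\mathbb R^{nd}$ blockwise. We write $\|x\|_Q^2=\langle x,Qx\rangle$, $\operatorname{dg}(Q)=\max_iQ_{ii}$, and $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. We use three standard facts, where $Q\succ0$.

- **(F1)** If $\varphi$ is convex and 1-smooth in $\|\cdot\|_Q$, then $\|\nabla\varphi(x)-\nabla\varphi(y)\|_{Q^{-1}}^2\le2D_\varphi(x,y)$.
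- **(F2)** For any device $o$, $\min\{\|x\|_Q^2:x_o=\xi\}=\|\xi\|^2/(Q^{-1})_{oo}$.
- **(F3)** Consider an average of $K$ convex $L$-smooth functions plus $\frac\sigma2\|x-y\|^2$. Katyusha [6] reduces its expected gap by a factor $\delta\le\frac12$ using $O((K+\sqrt{KL/\sigma})\log\frac1\delta)$ summand gradients.

### 1.2 Communication

The network is a connected undirected graph with positive edge weights, and $W$ is its Laplacian. In one round of our algorithm, each device sends one vector in $\mathbb R^d$ to its neighbours, who may combine the received vectors with any weights. The network and the parameters are known in advance. Put

$$\chi=\frac{\lambda_{\max}(W)}{\lambda^+_{\min}(W)},\qquad R_0=\max\Big\{1,\ \min\Big\{\sqrt{\lambda\lambda_{\max}(W)/\mu},\ \sqrt{\kappa\chi}\Big\}\Big\}.$$

Up to logarithms, $R_0$ is the number of rounds used by the full-gradient method of [1].

## 2 Contributions

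Define

$$\mathcal N(R)=M+\sqrt\kappa+\sqrt{M\kappa/n_\lambda}+\min\{\sqrt{M\kappa},\ \kappa/R\}.$$

- *Lower bound.* On every graph and in high dimension, a protocol with a fixed synchronous schedule and $R$ rounds needs $\widetilde\Omega(\mathcal N(R))$ local steps (Section 3).
- *Near-optimal algorithm.* For every $R\ge R_0$, we attain $\widetilde O(R)$ rounds and $\widetilde O(\mathcal N(R))$ local steps together (Section 4). Thus, in this range, the topology affects the answer only through $n_\lambda$.
- *Separation.* On a cycle, the computation bounds of [1] can be improved by a factor of about $\sqrt M$, but only with polynomially more rounds (Section 5).

| Result | Rounds | Local steps |
|---|---|---|
| [1, Theorem 3] | $R_0$ | $M\sqrt\kappa$ |
| [1, Theorem 4] | $\sqrt{\lambda\lambda_{\max}(W)/\mu}$ | $M\sqrt{\lambda\lambda_{\max}(W)/\mu}+\sqrt{M\kappa}$ |
| Theorems 1 and 2 (tight) | any $R\ge R_0$ | $\mathcal N(R)$ |

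*Table 1. Costs attained simultaneously, without logarithmic factors.*

The closest lower bounds are those of [2] and [3], which both give order $M+\sqrt{M\kappa}$ local steps. The first is restricted to algorithms that treat all clients symmetrically. The second concerns consensus and lets the strong convexity constants differ between devices. Neither relates the two costs.

Woodworth et al. [4] relate rounds to local steps for stochastic gradients of bounded variance. Their oracle need not come from smooth convex summands. Novoselov et al. [9] study intermittent communication under interpolation. Neither work has a graph penalty.

## 3 Lower Bounds

We first describe the protocols to which the bound applies.

**Assumption 2.** The protocol follows a schedule of local steps and communication rounds that is fixed in advance. In a local step, each device $i$ chooses any $(x,m)$ and receives $f_{im}(x)$ and $\nabla f_{im}(x)$. In a round, devices exchange arbitrary messages. The queries, messages and output of a device are measurable functions of its own history and of shared randomness.

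**Theorem 1.** *Fix $W$, $\lambda\ge0$, $M$, $\kappa\ge2$, $R\ge1$ and $0<\varepsilon\le1/36$, and let $d$ be sufficiently large in terms of these. Suppose a protocol satisfying Assumption 2 finds an $\varepsilon$-solution of every problem (1) satisfying Assumption 1, using $N$ local steps and at most $R\ln\frac1\varepsilon$ rounds. Then*

$$N=\Omega\left(M+\Big(\sqrt\kappa+\sqrt{\frac{M\kappa}{n_\lambda}}+\min\Big\{\sqrt{M\kappa},\frac{\kappa}{R\ln n}\Big\}\Big)\ln\frac1\varepsilon\right).$$

The proof is in Appendix A. Each link of a chain function is hidden in a fraction $p$ of the summands. About $\sqrt{p\kappa}$ links must be discovered, whereas the protocol discovers $O(R\ln n+pN)$. Choosing $p$ according to $R$ gives the trade-off.

Randomly revealed chains come from [8, 4], and dead zones with random rotations come from [5]. The use of a radial function to neutralize large queries is also known; see [17].

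## 4 Algorithms

A direct way to gain the factor $n_\lambda$ is to multiply every stochastic gradient by $(\mu I+\lambda W)^{-1}$. On a poorly connected graph, each such product takes many rounds. We instead average over larger distances less often: a sum of $2^j$ consecutive gradients is filtered using a number of rounds proportional to $2^j$. Every scale then has the same total cost.

### 4.1 Accelerated Outer Loop

The outer loop is an accelerated proximal point method, as in [11], in a matrix norm. A *halving* is a procedure that, from any starting point, returns a point with at most half the gap in expectation.

**Lemma 1.** *Let $0\prec B\preceq\beta(\mu I+\lambda W)$ with $\beta\ge2$. One halving for $F$ can be performed using $O(\sqrt\beta\log\beta)$ halvings for functions $F+\frac12\|\cdot-y\|_B^2$.*

*Proof.* Let $x_0=z_0$ have gap $\Delta$. Put $\theta=\beta^{-1/2}$, $S=\lceil6/\theta\rceil$ and $\delta=1/(200S^2)$. At step $t$, set $y_t=\theta z_t+(1-\theta)x_t$. Starting from $x_t$, reduce the expected gap of $F+\frac12\|\cdot-y_t\|_B^2$ by the factor $\delta$ to obtain $x_{t+1}$. Then set $z_{t+1}=z_t+(x_{t+1}-y_t)/\theta$.

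Write $a_t=\mathbb EF(x_t)-F^*$ and $E_t=a_t+\frac{\theta^2}2\mathbb E\|z_t-x^*\|_B^2$. Strong convexity gives $\frac{\theta^2}2\|x-x^*\|_B^2\le F(x)-F^*$. Hence $E_0\le2\Delta$. Also, the initial expected gap of subproblem $t$ is at most $a_t+\frac{\theta^2}2\mathbb E\|z_t-x_t\|_B^2\le3E_t$.

Let $w=\theta x^*+(1-\theta)x_t$ and $J(x)=F(x)-F^*+\frac12\|x-w\|_B^2$. Then $E_{t+1}=\mathbb EJ(x_{t+1})$. The exact subproblem minimizer $p$ satisfies

$$J(p)\le F(w)-F^*+\tfrac12\|w-y_t\|_B^2,$$

so $\mathbb EJ(p)\le E_t-\theta a_t$. If $e$ is the final subproblem gap, then

$$J(x_{t+1})-J(p)=e+\langle x_{t+1}-p,B(y_t-w)\rangle\le e+\sqrt{2e}\,\theta\|z_t-x^*\|_B.$$

The expectation of the right side is at most $(3\delta+2\sqrt{3\delta})E_t\le E_t/(3S)$. Therefore $E_t\le3\Delta$ for $t\le S$, and $\theta\sum_{t<S}a_t\le3\Delta$. Return the average of $x_0,\dots,x_{S-1}$. ∎

### 4.2 Truncated Laplacians

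We need matrices that are dominated by the penalty, are cheap to invert, and still average well. Rescaling $W$ does not suffice, because its weights and degrees may be very uneven.

Let $A=\frac\lambda\mu W$, with edge weights $a_{ij}$. For $r\ge1$, let $t_i\in(0,\infty]$ be the largest threshold with $\sum_j\min\{a_{ij},t_i\}\le r^2$. Put $c_{ij}=\min\{a_{ij},t_i\}$, and define a symmetric matrix $A_r$ by

$$\langle x,A_rx\rangle=\min_y\Big\{r^2\|x-y\|^2+\sum_{i,j}c_{ij}\|x_i-y_j\|^2\Big\}.\tag{3}$$

The sum is over ordered pairs of neighbours.

**Lemma 2.** *The matrices $A_r$ are nondecreasing in $r$, with $0\preceq A_r\preceq2A$ and $A_r\preceq2r^2I$. Multiplication by $A_r$ takes two rounds. Moreover,*

$$\operatorname{dg}\big((I+A_r)^{-1}\big)\le512\,(1/n_\lambda+1/r).$$

The proof is in Appendix B. Informally, about $r$ rounds give every device $\min\{r,n_\lambda\}$ collaborators, on any graph.

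### 4.3 The Dyadic Inner Method

The subproblems of Lemma 1 have the form

$$\Phi(x)=\sum_if_i(x_i)+\langle b,x\rangle+\tfrac12\|x\|_H^2,\qquad\alpha I\preceq H\preceq\nu I.$$

For a sufficiently large absolute constant $C_0$, set

$$\Lambda=C_0\ln\Big(2+\frac{L+\nu}\alpha\Big),\quad\sigma=16\Lambda\nu,\quad K=\Big\lceil\frac{2L}\nu\Big\rceil,\quad L'=\min\{L,\sigma\}.$$

Let $T=2^k$ be the least power of two with $T\ge\Lambda\sqrt{1+L'/\alpha}$. Then $k+1\le\Lambda/8$.

**Filters.** Suppose that a number $\omega>0$ and matrices $Q_0,\dots,Q_k$ satisfy

$$Q_0\preceq\dots\preceq Q_k\preceq2H,\qquad T^2Q_0\succeq\Lambda^2(L'I+H),\qquad2^j\operatorname{dg}(Q_j^{-1})\le\frac{512\,T\omega}\alpha.\tag{4}$$

Choose a polynomial $V_j$ in $Q_j$ with $(1-1/\Lambda)Q_j^{-1}\preceq V_j\preceq Q_j^{-1}$, and put $P_j=\frac{32}T(1+4/\Lambda)^{k-j}V_j$. Then

$$\frac{16}TQ_j^{-1}\preceq P_j\preceq\frac{64}TQ_j^{-1},\qquad P_{j-1}\succeq(1+1/\Lambda)P_j.\tag{5}$$

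**Blocks.** A block of level $j$ is an integer interval $I=(a2^j,(a+1)2^j]\subseteq[1,T]$ with integer $a$. Its level is denoted $j(I)$. If $j(I)\ge1$, its earlier and later halves are $I^-$ and $I^+$. For a sequence $(g_t)$, write $g_I=\sum_{t\in I}g_t$. Let $2^{v(t)}$ be the largest power of two dividing $t$, and let $\pi(t)=t-2^{v(t)}$.

**Smoothed batches.** Given an anchor $u$, put $\ell_{im}(x)=D_{f_{im}}(u_i+x,u_i)$. A *batch* $S$ consists of $K$ independent uniform indices. Define

$$\psi_{iS}(y)=\min_x\Big\{\frac1K\sum_{m\in S}\ell_{im}(x)+\frac\sigma2\|x-y\|^2\Big\},$$

with minimizer $p_{iS}(y)$. This Moreau envelope is convex and $L'$-smooth, with gradient $\sigma(y-p_{iS}(y))$. Its value and gradient vanish at zero.

**Algorithm 1.** The input is $x^0$. All local minimizations use (F3) with $\delta=e^{-\Lambda}$. The computation of $p_{iS}(y)$ starts from $y$.

1. Starting from $x^0$, minimize the separable function $U=\Phi+\frac12\|\cdot-x^0\|^2_{\nu I-H}$ to obtain the anchor $u$.
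2. Set $y_0=0$ and $g_0=\nabla\Phi(u)$.
3. For $t=1,\dots,T$:
   - Set $z_t=-P_0g_{t-1}-\sum_{I:\,t\in I^+}P_{j(I)}g_{I^-}$. Each product is computed once and stored.
   - Determine $y_t$ from
$$ty_t-(t-1)y_{t-1}+\frac T\Lambda\sum_{j=0}^{v(t)}(y_t-y_{t-2^j})=z_t.\tag{6}$$
   - Each device independently draws $m_t=\lceil\Lambda^42^{v(t)}L'\omega/(\alpha T)\rceil$ fresh batches. It averages $\nabla\psi_{iS}(y_{t,i})-\nabla\psi_{iS}(y_{\pi(t),i})$ over them to obtain $d_{t,i}$.
   - Set $g_t=g_{\pi(t)}+H(y_t-y_{\pi(t)})+d_t$.
4. Each device draws a fresh batch $S$ and outputs $u_i+p_{iS}(y_{T,i})$.

Several ingredients are borrowed. Proximal steps on mini-batches appear in [12], and nested or tree-based gradient estimators in [13, 14]. Equation (6) combines optimistic online-to-batch conversion [15] with negative momentum [6], applied here at every scale. What makes the method work on a general graph is the use of a different spatial filter at each level of the tree.

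**Lemma 3.** *Under (4), Algorithm 1 is a halving for $\Phi$. It uses*

$$\Lambda^{O(1)}\big(M+KT+L\omega/\alpha\big)$$

*local steps, $O(T)$ products with $H$, and $T/2^j$ products with $P_j$ for each $j$.*

*Step 1 alone multiplies the expected gap by at most $1-\alpha/(8\nu)$. It uses one product with $H$ and $O(\Lambda(M+\sqrt{ML/\nu}))$ local steps.*

The proof is in Appendix C.

### 4.4 Convergence Analysis

**Theorem 2.** *Let Assumption 1 hold, let $W$ be the Laplacian of a connected graph with positive weights, and let $R\ge R_0$. A protocol satisfying Assumption 2, in which each device sends one vector per round, finds an $\varepsilon$-solution of (1), for $0<\varepsilon\le\frac12$, using*

$$\widetilde O\big(R\log\tfrac1\varepsilon\big)\ \text{rounds}\qquad\text{and}\qquad\widetilde O\big(\mathcal N(R)\log\tfrac1\varepsilon\big)\ \text{local steps}.$$

*Here $\widetilde O$ hides only a fixed power of $\log(\kappa+R+\lambda\lambda_{\max}(W)/\mu)$.*

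*Proof.* It suffices to bound the cost of one halving for $F$. We apply Lemma 1 with $\beta=2\alpha/\mu$, so the subproblems have $H=\lambda W+B$. Since $R\ge R_0$, one of three cases holds.

**Case 1:** $R^2\ge\lambda\lambda_{\max}(W)/\mu$ and $R^2\ge\kappa/M$. Choose

$$\alpha=\max\Big\{\mu,\frac L{Mn_\lambda}\Big\},\quad r=R\sqrt{\mu/\alpha}\ge1,\quad B=\alpha(I+A_r),\quad\nu=4\alpha r^2.$$

Lemma 2 gives $B\preceq\beta(\mu I+\lambda W)$ and $H\preceq\nu I$. Put

$$\omega=\frac1{n_\lambda}+\frac1r,\quad r_j=\min\Big\{r,\ 1+\frac{\Lambda2^jr}T\Big\},\quad Q_j=\alpha(I+A_{r_j})+\Big(\frac{r_j}r\Big)^2H.$$

The first condition in (4) follows from monotonicity of $A_r$. The second follows from $T^2\alpha\ge\Lambda^2L'$ and $Tr_0/r\ge\Lambda$. The third follows from Lemma 2 and $r_j\ge2^jr/T$.

We have $\alpha I\preceq Q_j\preceq7\alpha r_j^2I$, so Chebyshev approximation gives $V_j$ of degree $O(r_j\log\Lambda)$. Also $T=\widetilde O(r)$, because $L'\le\sigma$. One inner halving therefore takes $\widetilde O(T+\sum_jTr_j/2^j)=\widetilde O(r)$ rounds.

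For the local cost, $KT\le T+2LT/\nu=\widetilde O(\sqrt{L/\alpha}+L/(\alpha r))$. Lemma 1 uses $\widetilde O(\sqrt{\alpha/\mu})$ inner halvings. In total, this gives $\widetilde O(R)$ rounds and

$$\widetilde O\left(\sqrt{\frac\alpha\mu}\Big(M+\sqrt{\frac L\alpha}+\frac L{\alpha n_\lambda}+\frac L{\alpha r}\Big)\right)=\widetilde O\Big(M+\sqrt\kappa+\sqrt{\frac{M\kappa}{n_\lambda}}+\frac\kappa R\Big)$$

local steps. In this case $\kappa/R\le\sqrt{M\kappa}$, as required.

**Case 2:** $\lambda\lambda_{\max}(W)/\mu\le R^2<\kappa/M$. This case essentially uses the first method of [1]. Take $\alpha=\mu R^2$, $B=\alpha I$ and $\nu=2\alpha$. A constant number of repetitions of Step 1 is then a halving. The total cost is $\widetilde O(R)$ rounds and $\widetilde O(RM+\sqrt{M\kappa})=\widetilde O(\sqrt{M\kappa})$ local steps.

**Case 3:** $R^2\ge\kappa\chi$. Take $\alpha$ as in Case 1, and put

$$B=\alpha(I+A),\quad\nu=L+\|H\|,\quad Q_j=2H,\quad\omega=1/n_\lambda.$$

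Then (4) holds and $K\le2$.

The spectrum of $H$ consists of $\alpha$ and points of an interval whose endpoints have ratio at most $\chi$. To approximate $H^{-1}$, use the residual polynomial $(1-s/\alpha)C(s)$, where $C$ is a Chebyshev polynomial for that interval with $C(0)=1$. Degree $O(\Lambda\sqrt\chi)$ suffices.

Since $T=\widetilde O(\sqrt{L/\alpha})$, the total cost is $\widetilde O(\sqrt{\kappa\chi})$ rounds and $\widetilde O(M+\sqrt\kappa+\sqrt{M\kappa/n_\lambda})$ local steps. ∎

Because $\mathcal N(cR)\ge\mathcal N(R)/c$ for $c\ge1$, Theorems 1 and 2 match up to logarithmic factors.

## 5 Examples

We fix $\varepsilon=1/36$ and omit logarithms.

**The budget of [1].** Suppose $\mu\le\lambda\lambda_{\max}(W)\le L/M$. Then $\kappa/R_0\ge\sqrt{M\kappa}$. Thus $\sqrt{M\kappa}$ local steps, which [1] calls optimal in this regime, are indeed optimal *among methods that use $R_0$ rounds*. With enough additional rounds, the optimum falls to $M+\sqrt\kappa+\sqrt{M\kappa/n_\lambda}$.

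**Cycles.** For the cycle with unit weights,

$$\frac1{n_\lambda}=\frac1n\sum_{j=0}^{n-1}\frac1{1+4(\lambda/\mu)\sin^2(\pi j/n)}\asymp\frac1n+\frac1{1+\sqrt{\lambda/\mu}}.$$

Take $n=M$, $\lambda=\mu M^2/4$ and $\kappa=M^3$. Then $n_\lambda\asymp R_0\asymp M$, and

$$\mathcal N(R)\asymp M^{3/2}+M^3/R\qquad(R\ge M).$$

With $M$ rounds, $M^2$ local steps are necessary. The smallest possible local cost is $M^{3/2}$, and attaining it requires $M^{3/2}$ rounds.

## 6 Conclusion

For convex smooth summands in high dimension, we determined the trade-off between rounds and synchronous local steps, up to logarithms, on every weighted graph and for every $R\ge R_0$. The lower bound also holds for $R<R_0$ and for gossip matrices that are not Laplacians, but we do not claim that it is tight there. We have not optimized the constants or the logarithmic factors. The trade-off under average smoothness alone is not settled here.

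## Appendix A. Proof of Theorem 1

We use random instances whose initial gap is deterministic. The guarantee of the protocol therefore also holds on average over the instance. We may assume that $N$ is below the claimed bound, so the required dimension depends only on the parameters.

### A.1 The term $M$

Let device $o$ attain the maximum in (2), and give all other devices the summands $\frac\mu2\|x\|^2$. By (F2), minimizing over their variables replaces the term $\frac\mu2\|x_o\|^2$ and the penalty by $\frac{\mu n_\lambda}2\|x_o\|^2$.

Let $f_{om}(x)=\frac\mu2\|x\|^2-s_m\langle e_m,x\rangle$, with independent uniform signs $s_m$. Given the transcript, an unqueried sign remains uniform. It contributes at least $1/M$ of the initial gap in expectation. Hence $N\ge(1-\varepsilon)M$.

### A.2 Hidden chains

Let $w_1,\dots,w_{d'}$ be a uniformly random orthonormal system in $\mathbb R^d$, with $d'>N+1$. Write $x^{(t)}=\langle w_t,x\rangle$ and $x^{(d'+1)}=0$. Fix $p\in\{1/M,\dots,1\}$, and let $S_{it}\subseteq[M]$ be independent uniform subsets of size $pM$. For a small $c>0$, define the links and their sums by

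$$\phi_t(x)=\tfrac12\big(|x^{(t)}-x^{(t+1)}|-c\big)_+^2,\qquad h_{im}=\sum_{t:\,m\in S_{it}}\phi_t.$$

Any sum $h$ of distinct links is convex and 4-smooth, with $0\le h(x)\le2\|x\|^2$ and $\|\nabla h(x)\|\le4\|x\|$. Put

$$\operatorname{smax}(a,b)=\max\{a,b\}+\tfrac1{12}(3-|a-b|)_+^2,\qquad\tilde h(x)=\operatorname{smax}\big(h(x),3\|x\|^2-6\big).$$

The function smax is convex and $C^1$, with nonnegative partial derivatives summing to one. Thus $\tilde h$ is convex and $\tilde h\ge h$. It equals $h$ when $\|x\|\le1$, and equals $3\|x\|^2-6$ when $\|x\|\ge3$. Its smoothness constant is at most $6+30^2/6=156$.

An *active* device holds

$$f_{im}(x)=\frac\mu2\|x\|^2-\bar\mu x^{(1)}+\frac L{400}\tilde h_{im}(x).$$

An inactive device holds $\frac\mu2\|x\|^2$. Assumption 1 is satisfied because $\kappa\ge2$. We use two instances:

- **(I)** All devices are active, and $\bar\mu=\mu$.
- **(II)** Only $o$ is active, and $\bar\mu=\mu n_\lambda$.

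In both instances,

$$F(x)\ge\sum_{i\text{ active}}G(x_i),\qquad G(x)=\bar\mu\Big(\frac12\|x\|^2-x^{(1)}+b^2\sum_t\phi_t(x)\Big),\qquad b^2=\frac{pL}{400\bar\mu}.$$

The minimizer of $G$ lies in the unit ball. Hence the two sides have the same minimum, and both vanish at zero.

**Claim.** *Fix an integer $J\ge1$, and take $d'$ large and then $c$ small. If $\|x\|>3$, or if $|x^{(t)}|\le c/2$ for all $t>J$, then*

$$G(x)-G^*\ge\tfrac13e^{-2J/b}\,(G(0)-G^*).\tag{7}$$

If $\|x\|>3$, then $G(x)>G(0)$, which suffices. For the other case, first consider $c=0$ and an infinite chain. The minimizer $x^*$ is geometric with ratio $q$, where $(1-q)^2/q=b^{-2}$. In particular, $q\ge e^{-1/b}$.

The initial gap is $\frac{\bar\mu}2(1+q)\|x^*\|^2$. A point whose coordinates beyond $J$ vanish has gap at least $\frac{\bar\mu}2q^{2J}\|x^*\|^2$. This gives (7) with constant $\frac12$. The constrained and unconstrained minima converge as $d'\to\infty$, and are continuous at $c=0$ for fixed $d'$. The claim follows.

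### A.3 An ideal run

We describe the argument for instance (I). Give each device a counter $a_i$, initially 1.

- At a query $(x,m)$, increase $a_i$ by one if $m\in S_{i,a_i}$. Then answer using $f_{im}$ with all links $t\ge a_i$ deleted.
- At a communication round, replace every counter by the maximum counter.

Condition on the sets $S_{it}$ and on the randomness of the protocol. At every moment, $a_i$ is a stopping time for the filtration $\sigma(w_1,\dots,w_a)$, and the history of device $i$ is measurable at that stopping time. This follows by induction, since an increment is decided from the current history and a maximum of stopping times is a stopping time.

Consequently, conditionally on this stopped $\sigma$-field, each $w_t$ with $t>a_i$ is uniform on the unit sphere of a subspace of dimension at least $d-d'$. For a query or output $x$ with $\|x\|\le3$, Chebyshev's inequality gives

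$$\Pr\big(|x^{(t)}|>c/2\big)\le\frac{36}{c^2(d-d')}.$$

There are at most $n(N+1)d'$ such events. For large $d$, with probability at least $3/4$ none of them occurs.

In that case every ideal answer is the true answer. For $\|x\|>3$, the answer involves no links. For $\|x\|\le3$, all links beyond the old counter have zero value and gradient. The link at the old counter is retained whenever it belongs to the queried summand. The ideal and true runs therefore coincide.

### A.4 Growth of the counters

Now condition on the vectors $w_t$ and on the randomness of the protocol. Consider a phase of $N'$ local steps between two rounds, which begins with common counter $a$. The sets $S_{it}$ with $t>a$ have not yet affected the ideal run.

Fix a device $i$. For $t>a$, let $\tau_t$ be the number of queries it makes with counter $t$. Set $\tau_t=\infty$ if it does not pass $t$ in this phase.

Until the first success, its answers depend on $S_{it}$ only through the failures. Given the past, the indices that it tries until then form a fixed sequence. Thus $\Pr(\tau_t\le s\mid\text{past})\le ps$, and

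$$\mathbb E[e^{-ep\tau_t}\mid\text{past}]\le\int_0^\infty ep\,e^{-eps}\,ps\,ds=e^{-1}.$$

By successive conditioning and Markov's inequality, the counter gains at least $j+1$ with probability at most $e^{epN'-j}$. The expected gain of the maximum counter is therefore at most

$$1+\sum_{j\ge1}\min\{1,ne^{epN'-j}\}\le2+\ln n+epN'.$$

Write $l=\ln\frac1\varepsilon$. Summing over phases bounds the expected final maximum counter by

$$\bar J=1+(Rl+1)(2+\ln n)+epN.$$

The deterministic bound $\bar J=N+1$ is also valid. In instance (II), device $o$ can simulate all other devices. The same argument, with one device and one phase, then gives $\bar J=3+epN$.

### A.5 Completing the proof

Take $J=\lfloor4\bar J\rfloor$. With probability at least $1/2$, the event of Section A.3 holds and all counters are at most $J$. By (7), $\varepsilon\ge\frac16e^{-2J/b}$. Since $\varepsilon\le1/36$, this implies

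$$\bar J\ge\frac{bl}{16}=\frac l{320}\sqrt{pL/\bar\mu}.\tag{8}$$

Instance (I) with $p=1$ gives $N+1=\Omega(l\sqrt\kappa)$. Instance (II) with $p=1/M$ gives $N+M=\Omega(l\sqrt{M\kappa/n_\lambda})$. Section A.1 absorbs the additive terms.

Finally, for instance (I) and any $p$, inequality (8) gives

$$C\,(Rl\ln n+pN)\ge l\sqrt{p\kappa}$$

with an absolute constant $C$. Let $p$ be the least positive multiple of $1/M$ with $\sqrt{p\kappa}\ge2CR\ln n$.

If $p>1$, then $\kappa/(R\ln n)=O(\sqrt\kappa)$, which is already covered. Otherwise $N\ge l\sqrt{\kappa/p}/(2C)$, where $p\le1/M+(2CR\ln n)^2/\kappa$. This gives the remaining term. ∎

## Appendix B. Proof of Lemma 2

Every coefficient in (3) is nondecreasing in $r$. The two upper bounds follow by taking $y=x$ and $y=0$. The minimizer and the product are

$$y_j=\frac{r^2x_j+\sum_ic_{ij}x_i}{r^2+\sum_ic_{ij}},\qquad(A_rx)_i=r^2(x_i-y_i)+\sum_jc_{ij}(x_i-y_j).$$

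Each formula takes one round.

For the diagonal bound, fix a device $o$ and let $E=1/[(I+A_r)^{-1}]_{oo}$. It suffices to show that $E\le r/512$ implies $n_\lambda\le256E$.

By (F2), there is $x\in\mathbb R^n$ with $x_o=1$ and $\|x\|^2+\langle x,A_rx\rangle=E$. Let $y$ attain the minimum in (3), and put $E_i=\sum_jc_{ij}(y_i-y_j)^2$. Using $(a+b)^2\le2a^2+2b^2$ and $\sum_jc_{ij}\le r^2$, we obtain

$$y_o\ge1-\sqrt E/r\ge\tfrac12,\qquad\|y\|^2\le2E,\qquad\sum_iE_i\le2E.$$

In particular, at most $128E$ devices have $y_j\ge1/8$.

Call an edge $ij$ *heavy* if $a_{ij}>\max\{t_i,t_j\}$. Every other edge satisfies $a_{ij}=\max\{c_{ij},c_{ji}\}$. We will modify $y$ so that it is constant across heavy edges.

Consider a device $i$ that has $y_i\ge1/4$ and meets a heavy edge. Let $\delta_i$ be the largest value of $|y_i-y_j|$ over its heavy edges. For $0<\delta\le\delta_i$, let $n_i(\delta)$ count the devices $j$, including $i$, with $|y_j-y_i|<\delta$. The threshold $t_i$ is finite, and $t_i\delta^2\le E_i$. Hence

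$$r^2=\sum_jc_{ij}\le t_i\,(n_i(\delta)-1)+E_i/\delta^2\le n_i(\delta)E_i/\delta^2.\tag{9}$$

If $\delta_i\ge1/8$, then (9) with $\delta=1/8$ gives $r\le128E$, a contradiction. Thus all intervals $(y_i-\delta_i,y_i+\delta_i)$ lie above $1/8$.

Let $\mathcal U$ be the union of these intervals. A minimal subfamily with the same union covers each point at most twice. Summing over this subfamily, (9) and Cauchy–Schwarz give

$$|\mathcal U|\le\frac2r\Big(\sum n_i(\delta_i)\Big)^{1/2}\Big(\sum E_i\Big)^{1/2}\le\frac2r\sqrt{256E\cdot2E}\le\frac18.$$

Put $\mathcal V=[\frac14,\frac12]\setminus\mathcal U$ and $g(s)=|\mathcal V\cap(-\infty,s]|/|\mathcal V|$. The function $g$ is 8-Lipschitz, with $g(0)=0$. The vector $z_i=g(y_i)$ has $z_o=1$ and is constant across every heavy edge. By (F2),

$$n_\lambda\le\|z\|^2+\langle z,Az\rangle\le64\Big(\|y\|^2+\sum_iE_i\Big)\le256E.\qquad∎$$

## Appendix C. Proof of Lemma 3

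### C.1 The anchor

Let $\Delta_0$ be the gap of $x^0$, and let $x^*$ minimize $\Phi$. We have $U\ge\Phi$ and $U(x^0)=\Phi(x^0)$. Evaluating $U$ at $x^0+\frac\alpha{2\nu}(x^*-x^0)$ gives $U^*-\Phi^*\le(1-\frac\alpha{4\nu})\Delta_0$. Together with (F3), this proves the assertion about Step 1.

Since $\mathbb EU(u)\le\Phi(x^0)$, we also have $\mathbb E\|u-x^0\|_{\nu I-H}^2\le2\Delta_0$. The identity $\nabla\Phi(u)=\nabla U(u)-(\nu I-H)(u-x^0)$ then gives

$$\mathbb E\|g_0\|^2\le4(L+\nu)\delta\Delta_0+4\nu\Delta_0\le8\nu\Delta_0.\tag{10}$$

Condition on $u$ from now on. Translate so that $u=0$ and $\Phi(0)=0$, and write $\Phi^*=-\Delta$. Define

$$q(y)=\langle g_0,y\rangle+\tfrac12\|y\|_H^2,\qquad\Psi(y)=q(y)+\sum_i\mathbb E_S\psi_{iS}(y_i).$$

Since $\Phi(y)=q(y)+\frac1M\sum_{i,m}\ell_{im}(y_i)$, we have $\Psi\le\Phi$, $\Psi(0)=0$ and $\nabla\Psi(0)=g_0$. Put

$$\bar g_t=\nabla\Psi(y_t),\qquad\zeta_t=g_t-\bar g_t,\qquad\mathcal D=\sum_{t=1}^T\sum_{j=0}^{v(t)}D_\Psi(y_{t-2^j},y_t).$$

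### C.2 Two deterministic inequalities

Take the inner product of (6) with $\bar g_t$, use convexity, and sum over $t$. For each $j$, the function values at multiples of $2^j$ telescope. This gives

$$T\big(\Psi(y_T)-\Psi(x^*)\big)+\frac{T(k+1)}\Lambda\Psi(y_T)+\frac T\Lambda\mathcal D\le\sum_{t=1}^T\langle\bar g_t,z_t-x^*\rangle.\tag{11}$$

We next bound the right side. For a block $I$ of level $j\ge1$, polarization, Young's inequality and (5) give

$$-\langle\bar g_{I^+},P_jg_{I^-}\rangle\le\tfrac12\|\bar g_{I^-}\|_{P_{j-1}}^2+\tfrac12\|\bar g_{I^+}\|_{P_{j-1}}^2-\tfrac12\|\bar g_I\|_{P_j}^2+\tfrac\Lambda2\|\zeta_{I^-}\|_{P_j}^2.$$

The first three terms telescope over the tree of blocks. What remains at the leaves and at the root is cancelled by

$$-\langle\bar g_t,P_0g_{t-1}\rangle\le-\tfrac12\|\bar g_t\|_{P_0}^2+\|\bar g_t-\bar g_{t-1}\|_{P_0}^2+\|\zeta_{t-1}\|_{P_0}^2,$$

$$-\langle\bar g_{[1,T]},x^*\rangle\le\tfrac12\|\bar g_{[1,T]}\|_{P_k}^2+\tfrac12\|x^*\|_{P_k^{-1}}^2.$$

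By (4) and (5), $P_k^{-1}\preceq\frac T8H$ and $P_0\preceq\frac{64T}{\Lambda^2}(L'I+H)^{-1}$. Using $\|x^*\|_H^2\le2\Delta$ and (F1), we conclude that

$$\sum_t\langle\bar g_t,z_t-x^*\rangle\le\frac{T\Delta}8+\frac{128T}{\Lambda^2}\mathcal D+Z(\zeta),\tag{12}$$

where

$$Z(\zeta)=\sum_t\|\zeta_{t-1}\|_{P_0}^2+\frac\Lambda2\sum_{I:\,j(I)\ge1}\|\zeta_{I^-}\|_{P_{j(I)}}^2.$$

### C.3 The noise

Write $\zeta_t-\zeta_{\pi(t)}=\xi_t+e_t$. Here $\xi_t$ is the sampling error with exact envelope gradients at the actual iterates, and $e_t$ is the error of the local solver. Correspondingly, split $\zeta=\zeta'+\zeta''$, where

$$\zeta'_t=\sum_{s:\ s\le t<s+2^{v(s)}}\xi_s.$$

Given the past, the $n$ components of $\xi_s$ are independent and have mean zero. Therefore only the diagonal of a filter matters, and (F1) gives

$$\mathbb E\|\xi_s\|_{P_j}^2\le\operatorname{dg}(P_j)\,\frac{2L'}{m_s}\,\mathbb ED_\Psi(y_{\pi(s)},y_s).$$

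Cross terms between different $\xi_s$ have mean zero. Among the level-$j$ terms of $Z(\zeta')$, the coefficients of $\xi_s$ are each at most $2^j$ and sum to at most $2^{v(s)}$. Their squares thus sum to at most $2^{j+v(s)}$.

By (4) and (5), $2^j\operatorname{dg}(P_j)\le2^{15}\omega/\alpha$. The choice of $m_s$ now gives

$$\mathbb EZ(\zeta')\le\Lambda(k+1)\frac{2^{16}L'\omega}\alpha\sum_s\frac{2^{v(s)}}{m_s}\mathbb ED_\Psi(y_{\pi(s)},y_s)\le\frac{2^{13}T}{\Lambda^2}\mathbb E\mathcal D.$$

We turn to the solver error. The map $y\mapsto y-p_{iS}(y)$ is nonexpansive and vanishes at zero. By (F3), the computed point $\tilde p$ therefore satisfies

$$\mathbb E\|\tilde p-p_{iS}(y)\|^2\le\delta(1+L/\sigma)\|y\|^2.\tag{13}$$

Strong convexity of $\Psi$ gives $\|y_t\|^2\le2T\mathcal D/\alpha$. Hence

$$\mathbb E\|e_t\|^2\le8\delta\sigma(\sigma+L)T\,\mathbb E\mathcal D/\alpha.$$

Also $\|P_j\|\le64T/\alpha$. It follows that $\mathbb EZ(\zeta'')$ is at most $\delta\,\mathbb E\mathcal D$ times a fixed polynomial in $\Lambda$ and $(L+\nu)/\alpha$. Since $\delta=e^{-\Lambda}$, this is at most $T\Lambda^{-2}\mathbb E\mathcal D$ for large $C_0$.

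Finally, $Z(\zeta)\le2Z(\zeta')+2Z(\zeta'')$. For large $C_0$, the last two terms in (12) thus have total expectation at most $\frac T{2\Lambda}\mathbb E\mathcal D$. Combine (11) and (12), using $\Psi(x^*)\le-\Delta$ and $1+(k+1)/\Lambda\le9/8$. We obtain

$$\mathbb E\Psi(y_T)+\frac4{9\Lambda}\mathbb E\mathcal D\le-\frac79\Delta.\tag{14}$$

### C.4 Returning to the original objective

We use a stability argument in the style of [16]. Fix a device and a point $y$, and drop the device index. Let $\ell$ be the average of all $\ell_m$, let $\ell_S$ be the batch average, and put $p=p_S(y)$ and $\eta=L/(\sigma K)\le1/(32\Lambda)$.

Let $m$ be the first index of $S$, and let $m'$ be a fresh index. Let $p'$ be the minimizer after the first summand is deleted, with the other weights unchanged. Strong convexity gives $\|p-p'\|\le\|\nabla\ell_m(p)\|/(\sigma K)$. Since $p'$ is independent of $m$ and $m'$,

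$$\mathbb E[\ell(p)-\ell_S(p)]=\mathbb E[\ell_{m'}(p)-\ell_{m'}(p')]+\mathbb E[\ell_m(p')-\ell_m(p)].$$

Put $\Gamma^2=\mathbb E\|\nabla\ell_m(p)\|^2$. Then $\mathbb E\|\nabla\ell_{m'}(p')\|^2=\mathbb E\|\nabla\ell_m(p')\|^2\le(1+\eta)^2\Gamma^2$. Smoothness and Cauchy–Schwarz bound the last display by $(2+2\eta)\Gamma^2/(\sigma K)$.

By (F1) and symmetry, $\Gamma^2\le2L\,\mathbb ED_{\ell_S}(0,p)$. A direct calculation gives $D_{\psi_S}(0,y)=D_{\ell_S}(0,p)+\frac\sigma2\|p-y\|^2$. Therefore

$$\mathbb E\ell(p)\le\mathbb E\ell_S(p)+\frac1{4\Lambda}\mathbb ED_{\psi_S}(0,y).\tag{15}$$

Now let $p\in\mathbb R^{nd}$ be the exact output of Step 4. Since $\sigma=16\Lambda\nu$,

$$q(p)-q(y_T)-\frac\sigma2\|p-y_T\|^2\le\frac{\|\nabla q(y_T)\|^2}\sigma\le\frac{2\|g_0\|^2}\sigma+\frac{\|y_T\|_H^2}{8\Lambda}.$$

Add (15) over the devices. The term $D_\Psi(0,y_T)$ occurs in $\mathcal D$, so

$$\mathbb E\Phi(p)\le\mathbb E\Psi(y_T)+\frac{2\|g_0\|^2}\sigma+\frac{\mathbb E\mathcal D}{4\Lambda}.$$

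Together with (14), this yields

$$\mathbb E\Phi(p)-\Phi^*+\frac{\mathbb E\mathcal D}{6\Lambda}\le\frac29\Delta+\frac{2\|g_0\|^2}\sigma.$$

For the computed output $\tilde p$, smoothness gives

$$\Phi(\tilde p)-\Phi^*\le\tfrac32\big(\Phi(p)-\Phi^*+(L+\nu)\|\tilde p-p\|^2\big).$$

By (13), $(L+\nu)\mathbb E\|\tilde p-p\|^2\le\mathbb E\mathcal D/(6\Lambda)$ for large $C_0$. Hence $\mathbb E\Phi(\tilde p)-\Phi^*\le\Delta/3+3\|g_0\|^2/\sigma$.

Average over $u$, using $\mathbb E\Delta\le\Delta_0$ and (10). The expected gap of the output is at most $(\frac13+\frac3{2\Lambda})\Delta_0\le\Delta_0/2$.

### C.5 The cost

Steps 1 and 2 take $O(\Lambda(M+K))$ local steps. Each envelope evaluation takes $O(\Lambda K)$ local steps, because $K\ge L/\sigma$. The number of batches per device in Step 3 is

$$\sum_tm_t\le T+(k+1)\Lambda^4L'\omega/\alpha.$$

Since $KL'=O(\Lambda L)$, the stated local cost follows. There is one product with $P_j$ for each block of level $j$, and there are $O(T)$ further products with $H$. ∎
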